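# Sufficient variable selection at the cost of the best statistical query screen, for dependent predictors and typical active sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a continuous response depend on at most $s$ of $p$ predictors, with $s$ fixed. We assume that its conditional density is Lipschitz, that the predictors satisfy a positivity condition but are otherwise arbitrarily dependent, and that the positions of the active predictors are uniformly random. We construct a model-free selection procedure and compare it with any screening method that knows the model and the law of the predictors, evaluates $q$ expectations to accuracy $\tau$, and retains a small fraction of the predictors. With high probability, our procedure selects every active predictor that the other method can be relied on to retain, and no inactive predictor. It uses $\mathrm{poly}(1/\tau)\ln p$ observations. Up to factors polynomial in $1/\tau$ and $\ln p$, its running time is $p+q$ if the conditional laws of the predictors are known and $pq$ if they are not. For methods based on such expectations, the extra factor $p$ is unavoidable in general.

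*AMS subject classifications:* primary 62H20; secondary 62G20, 68Q32

*Keywords:* Balancing weights; Iterative screening; Statistical queries; Sufficient variable selection; Ultrahigh dimension

## 1. Introduction

When predictors far outnumber observations, a search over subsets is too expensive, and an analysis usually begins with a screening step. Sure independence screening [8] ranks predictors by their marginal correlation with the response. Its model-free successors use more general measures of dependence [15,22]. These methods can lose an active predictor that is marginally independent of the response.

One remedy is to iterate [8,22]. Forward procedures have guarantees in linear models [19], and in general models under the assumption that every insufficient set is improved by adding a single predictor [2]. Yang, Yin and Zhang [20] proposed another remedy, which measures the dependence between one predictor and the response joined with all other predictors. Their guarantee assumes that this measure is large for the predictors to be found. Each result thus describes a kind of signal that one statistic can see. It does not say whether another statistic of the same cost would have seen more.

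The statistical query model [14] makes that question precise. A method is charged for the number of expectations it evaluates, each to a given accuracy. For independent, identically distributed predictors, Joshi, Misiakiewicz and Srebro [13] showed that the optimal number has order $p^{k_*}$, where the integer $k_*$ is the leap exponent of the model. Efficient methods are also known for randomly perturbed product laws and Markov random fields [6,7], and for single-index models with spiked normal predictors [16]. Feldman [9] characterized the query complexity of general problems. His algorithms are built for a known family of distributions, and a small number of queries does not make them fast. We know of no procedure whose running time has been shown to match the best query complexity for general dependent predictors.

In this paper we give such a procedure. It fits the response on randomly chosen groups of predictors. It then asks, for each predictor, whether exchanging it for a random one would alter the agreement between the response and the fit. The predictors found are added to every group, and the two steps are repeated.

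We prove that when this iteration stops, no statistical query method with a comparable budget can secure a further active predictor, even if it knows the model. The result holds for each predictor law satisfying a positivity condition and each regular model with a fixed number of active predictors, on average over their positions. It needs no assumption on signal strength. If the conditional laws of the predictors are known, the running time is essentially the other method's number of queries plus the cost of reading the data. If they are unknown, we lose a factor $p$, and we show that statistical query methods must sometimes lose it too.

Section 2 describes the procedures and Section 3 states their properties. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

We write $[p]=\{1,\dots,p\}$. The vector $\mathbf X_U$ consists of the predictors indexed by $U$, and $\mathbf X_{-\alpha}$ of all predictors except $X_\alpha$. In set operations, a vector of indices stands for the set of its entries.

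## 2. Methodology

### 2.1. Sufficient variable selection

After fixed monotone transformations, let $\mathbf X\in[0,1)^p$ and $Y\in[0,1)$. We call the law $P$ of $\mathbf X$ the *design*. The conditional density of $Y$ given $\mathbf X=x$ is
$$f_A(x,y)=f(x_{a_1},\dots,x_{a_s},y),$$
where $f$ is the *link* and $A=(a_1,\dots,a_s)\in[p]^s$ is the *position*.

The active set $\mathcal D\subseteq A$ consists of the coordinates on which $f_A$ depends. Then $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal D}$, and the goal of sufficient variable selection [20,21] is to find $\mathcal D$.

The design and the link are deterministic and may change with $p$. The position is uniform on $[p]^s$. Given $A$, we observe independent copies $(\mathbf X_i,Y_i)$, $i\le n$, of $(\mathbf X,Y)$. In particular, the predictor data are independent of $A$.

We use the inner product
$$\langle g,h\rangle=\mathrm E\int_0^1g(\mathbf X,y)h(\mathbf X,y)\,dy$$
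and its norm $\|\cdot\|$. Neither depends on $A$. At position $A$, the mean of $h(\mathbf X,Y)$ is $\langle f_A,h\rangle$.

### 2.2. Statistical query screens

**Definition 1.** A *$(q,\tau,d)$-screen* is a possibly randomized rule that successively chooses at most $q$ measurable functions $\psi(x,y)$ with $|\psi|\le1$, receives a numerical answer to each, and then lists at most $d$ predictors. An answer is *admissible* at $A$ if it is within $\tau$ of $\langle f_A,\psi\rangle$. The screen *secures* a predictor at $A$ if it lists that predictor with probability at least $1/2$ under every rule for giving admissible answers. The set of secured predictors is $\mathcal S(A)$.

A screen may depend on $P$ and $f$, choose each query from earlier answers, and use unlimited computation. A query may involve all $p$ predictors. The definition abstracts the usual proof of sure screening, which first bounds the errors of certain sample means and then shows that any errors within those bounds are harmless.

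### 2.3. The swap measure

Let $x^{\alpha\beta}$ be $x$ with coordinate $\alpha$ replaced by $x_\beta$. For a function $h$, define
$$u_{\alpha\beta}(h)=\mathrm E\int_0^1\{f_A(\mathbf X,y)-f_A(\mathbf X^{\alpha\beta},y)\}\,h(\mathbf X,y)\,dy .\tag{1}$$
This is the change in the mean of $h(\mathbf X,Y)$ when $X_\beta$ takes the place of $X_\alpha$ in generating the response. It equals $\langle f_A-f_{A'},h\rangle$, where $A'$ is $A$ with each occurrence of $\alpha$ replaced by $\beta$.

The measure is related to permutation importance [4]. If $X_\alpha$ were independent of $\mathbf X_{-\alpha}$ and were replaced by an independent copy, (1) would be a contrast for the hypothesis $(Y,\mathbf X_{-\alpha})\perp\!\!\!\perp X_\alpha$ of [20]. The next proposition suggests which function $h$ to use.

**Proposition 1.**

*(i) If $\alpha\notin\mathcal D$, then $u_{\alpha\beta}(h)=0$ for all $\beta$ and $h$.*

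*(ii) Let $h_A$ and $h_{A'}$ be the projections of $f_A$ and $f_{A'}$ on the same closed convex set. Then*
$$\|h_A-h_{A'}\|^2\le\langle f_A-f_{A'},h_A\rangle+\langle f_{A'}-f_A,h_{A'}\rangle .$$

Part (i) is immediate. Part (ii) is the classical firm nonexpansiveness of projections. It follows by adding the inequalities $\langle f_A-h_A,h_{A'}-h_A\rangle\le0$ and $\langle f_{A'}-h_{A'},h_A-h_{A'}\rangle\le0$.

Thus, if a least squares fit is sensitive to the identity of an active predictor, then the swap measure evaluated at the fit is large at one of the two positions. The fit need not involve that predictor.

### 2.4. Algorithms

Divide $[0,1)$ into $m$ equal half-open slices, and let $\iota(t)$ be the index of the slice containing $t$. Slicing each coordinate divides the range of $\mathbf X_U$, or of $(\mathbf X_U,Y)$, into *cells*. Draw *decoys* $T_1,\dots,T_M\in[p]^s$ and *donors* $\beta_1,\dots,\beta_N\in[p]$, independently and uniformly. All tuning parameters are specified in Section 3.

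For $S\subseteq[p]$, let $\mathcal H_t(S)$ be the set of $\pm1$-valued functions that are constant on the cells of $(\mathbf X_{S\cup T_t},Y)$. Put
$$\mathcal K(S)=R\cdot\mathrm{conv}\bigcup_{t\le M}\mathcal H_t(S),\qquad
\hat Q(h)=\frac1n\sum_{i=1}^n\Big\{\frac12\int_0^1h(\mathbf X_i,y)^2dy-h(\mathbf X_i,Y_i)\Big\}.$$

We minimize $\hat Q$ over $\mathcal K(S)$ by the Frank–Wolfe method, starting at $h=0$. Step $k=0,1,\dots$ finds the $\phi\in\bigcup_t\mathcal H_t(S)$ that maximizes
$$\sum_i\Big\{\phi(\mathbf X_i,Y_i)-\int_0^1(h\phi)(\mathbf X_i,y)\,dy\Big\},$$
and replaces $h$ by $h+2(R\phi-h)/(k+2)$. For each $t$, the best $\phi$ is given by the signs of the cell totals.

Let $h^{\alpha,k}$ denote $h$ evaluated with $x_\alpha$ moved into slice $k$. Given weights $v\in[0,B]^{n\times m}$, we estimate (1) by
$$\hat u_{\alpha\beta}(h;v)=\frac1n\sum_{i=1}^n\Big\{h(\mathbf X_i,Y_i)-\sum_{k=1}^mv_{ik}\,h^{\alpha,k}(\mathbf X_i,Y_i)\Big\}.$$

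The first procedure is given the probabilities $\pi_{\alpha k}(\mathbf X_i)$, where $\pi_{\alpha k}(\mathbf X)=\Pr\{\iota(X_\alpha)=k\mid\mathbf X_{-\alpha}\}$. This is the model-X setting of [5]. For $\alpha\ne\beta$, it uses
$$v^*_{ik}=\mathbf 1\{\iota(X_{i\alpha})=\iota(X_{i\beta})\}\;\pi_{\alpha k}(\mathbf X_i)\,\min\{B,\,1/\pi_{\alpha,\iota(X_{i\beta})}(\mathbf X_i)\}.\tag{2}$$

**Selection with a known design (SVS$_{\rm k}$)**

1. Set $S=\emptyset$.
2. Compute $\hat h\in\mathcal K(S)$ by $\lceil1/\zeta\rceil$ Frank–Wolfe steps.
3. Add to $S$ each $\alpha\notin S$ such that $|\hat u_{\alpha\beta}(\hat h;v^*)|>\theta$ for some donor $\beta\ne\alpha$.
4. If nothing was added, or if $|S|\ge s$, return $\hat{\mathcal D}=S$. Otherwise go to Step 2.

When the design is unknown, we replace (2) by balancing weights. Such weights are common in causal inference [23] and have been used for variable importance [10,18]. The difficulty here is that they must balance the unknown active set, and we cannot afford to check every candidate.

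Fix $\alpha\ne\beta$. For $g=(g_1,\dots,g_m)$, let
$$\Delta(v,g)=\frac1n\sum_{i=1}^n\Big\{\sum_kv_{ik}\,g_k(\mathbf X_i)-g_{\iota(X_{i\alpha})}(\mathbf X_i^{\alpha\beta})\Big\}.$$
The *imbalance* of $v$ on $U$ is the maximum of $\Delta(v,g)$ over functions $g_k$ that are bounded by 1 in absolute value and constant on the cells of $\mathbf X_U$. It is a sum of absolute cell totals, and it increases with $U$. We say that $v$ *balances* a position $A'$ if its imbalance on $A'\cup T_t\cup\{\alpha\}$ is at most $2\zeta$ for every $t\le M$.

**Weights $v^{(\ell)}$ of round $\ell$ for the pair $(\alpha,\beta)$**

1. Set $v=0$, and draw a number of repetitions uniformly from $\{0,\dots,G_\ell-1\}$.
2. At each repetition, draw a uniform position $A'$. If $v$ does not balance $A'$, take a maximizing $g$ with $\Delta(v,g)>2\zeta$. Replace each $v_{ik}$ by $v_{ik}-\zeta g_k(\mathbf X_i)/m$, truncated to $[0,B]$.

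**Selection with an unknown design (SVS$_{\rm u}$)**

Proceed as in SVS$_{\rm k}$, with Step 3 replaced by the following.

3. For each $\alpha\notin S$ and donor $\beta\ne\alpha$, check whether $|\hat u_{\alpha\beta}(\hat h;v^{(\ell)})|>\theta$ for $\ell=1,\dots,\ell^*=\lceil\log_2p\rceil$, stopping at the first failure. Add $\alpha$ to $S$ if some donor passes every round.

Weights are computed when first needed and then stored. Later rounds are more expensive, but few pairs reach them.

## 3. Theoretical properties

We assume two conditions.

(C1): Each $X_\alpha$ has a conditional density $\varrho_\alpha(\cdot\mid\mathbf X_{-\alpha})$, and for constants $\kappa>0$ and $K\ge1$,
$$\int_0^1\mathrm E\{\varrho_\alpha(t\mid\mathbf X_{-\alpha})^{-\kappa}\}\,dt\le K .$$

(C2): For a constant $L\ge1$ and each $j\ge0$, the oscillation of $f$ on every half-open dyadic cube of side $2^{-j}$ in $[0,1)^{s+1}$ is at most $L2^{-j}$.

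Condition (C1) is a positivity condition. It holds whenever the conditional densities are bounded below. It requires no graph structure and no bound on the largest eigenvalue of the covariance matrix.

Condition (C2) holds for Lipschitz links. It also covers categorical variables, once their categories are spread uniformly over dyadic intervals. It implies $0\le f\le\Lambda:=1+L$, and hence $\|f_A\|^2\le\Lambda$.

Fix $\eta\in(0,1)$, $\tau\in(0,1]$ and an integer $q\ge1$. The positive constants $c$, $C$ and $C_0$ depend only on $s,L,K,\kappa$ and $\eta$. Set
$$\eta_0=\frac{\eta}{2^{s+3}},\qquad N_0=2\eta_0^{-2^s},\qquad\lambda=\frac1{2sN_0},\qquad N=\Big\lceil\frac1\lambda\ln\frac{2^s}{\eta_0}\Big\rceil,$$
$$\varepsilon=\frac{\tau^2}{32},\qquad R=\frac{\Lambda^2}\varepsilon,\qquad\theta=\frac{\varepsilon^2}{16s^2\Lambda},\qquad\zeta=\frac{\theta^2}{400\Lambda R^2}.$$
Let $m$ be the least power of two with $m\ge L/\zeta$, and put
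$$B=m(2Km/\zeta)^{1/\kappa},\qquad G=mB^2/\zeta^2,\qquad G_\ell=2^\ell\lceil sNG/\eta_0\rceil .$$
Finally, with $C_0$ sufficiently large, take
$$n=\lceil C_0\tau^{-C_0}\ln p\rceil,\qquad M=qn .\tag{3}$$
Arithmetic operations, comparisons, table look-ups and random draws have unit cost.

**Theorem 1.** *Let the design and the link satisfy (C1) and (C2), and let $A$ be uniform on $[p]^s$. For every $(q,\tau,d)$-screen with $1\le d\le cp$, the output of SVS$_{\rm k}$ satisfies*
$$\Pr\{\mathcal S(A)\cap\mathcal D\subseteq\hat{\mathcal D}\subseteq\mathcal D\}\ge1-\eta .\tag{4}$$
*The procedure uses at most $C\tau^{-C}(p+q)\ln^2p$ operations.*

The screen enters the procedure only through $q$ and $\tau$. It may be tailored to the link and is not charged for computation. SVS$_{\rm k}$ does not know the link and is charged for every operation.

Some averaging over positions is needed in a comparison of this kind, because a screen can list any one fixed position without making a query.

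**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\eta$, the output of SVS$_{\rm u}$ satisfies the two inclusions in (4) and the procedure uses at most $C\tau^{-C}pq\ln^3p$ operations.*

Apart from the budget $(q,\tau)$ and the level $\eta$, SVS$_{\rm u}$ needs only $s$ and the constants in (C1) and (C2). The two theorems show directly that rough screening implies exact selection.

**Corollary 1.** *Under the same conditions, suppose that some $(q,\tau,d)$-screen with $1\le d\le cp$ secures all active predictors at a fraction $1-\eta$ of the positions. Then each procedure returns exactly $\mathcal D$ with probability at least $1-2\eta$. If $\tau=p^{-o(1)}$ and $q=p^{b+o(1)}$, then $n=p^{o(1)}$, and the bounds on the running time are*
$$p^{\max(1,b)+o(1)}\ \text{ for SVS}_{\rm k},\qquad p^{1+b+o(1)}\ \text{ for SVS}_{\rm u}.$$

The regime $n=p^{o(1)}$ is the ultrahigh-dimensional one, and a constant $\tau$ gives $n=O(\ln p)$. In this regime, SVS$_{\rm k}$ attains the query exponent of the best screen whenever that exponent is at least one. The next result shows that the additional unit in the exponent of SVS$_{\rm u}$ is the price of not knowing the design.

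**Theorem 3.** *Fix $s\ge2$ and $b\in[1,s-1]$. There are a link and designs $P_\xi$, indexed by random labels $\xi$, that satisfy (C1) and (C2) with $\kappa=1$ and $K=L=2$ and have the following properties as $p\to\infty$.*

*(i) With probability tending to one over $\xi$, some $(q,2^{-s-2},s)$-screen that depends on $\xi$, with $q\le3p^b$, secures all active predictors at every position with distinct entries.*

*(ii) Consider $(q,\tau,d)$-screens that do not depend on $\xi$, with $q\ln p=o(\tau^2p^{1+b})$ and $d=o(p)$. The probability, over $\xi$ and a uniform $A$, that any active predictor is secured tends to zero.*

## 4. Examples

**Example 1 (normal predictors).** Let $X_\alpha=\Phi(Z_\alpha)$, where $\mathbf Z$ is normal with standard margins and $\mathrm{var}(Z_\alpha\mid\mathbf Z_{-\alpha})\ge\sigma^2>0$. With $z=\Phi^{-1}(t)$,
$$\varrho_\alpha(t\mid\mathbf X_{-\alpha})^{-1}\le\exp\big[\{z-\mathrm E(Z_\alpha\mid\mathbf Z_{-\alpha})\}^2/(2\sigma^2)\big].$$
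When $t$ is uniform, the difference in braces is centered normal with variance at most 2. Thus (C1) holds with $\kappa=\sigma^2/4$ and $K=\sqrt2$. Autoregressive designs and positively equicorrelated designs with a fixed correlation are included.

**Example 2 (kernel screening).** For fixed Gaussian kernels, the Hilbert–Schmidt independence criterion of $\mathbf U$ and $\mathbf V$ is the mean of $|\mathrm{cov}(e^{i\omega^\top\mathbf U},e^{i\omega'^\top\mathbf V})|^2$ over normal frequencies $\omega,\omega'$. Take $\mathbf U=X_\alpha$, and take $\mathbf V=Y$ or $\mathbf V=(Y,\mathbf X_{-\alpha})$ as in [20].

Six queries give one such covariance to accuracy $O(\tau)$. By Hoeffding's inequality, $O(\tau^{-2}\ln p)$ random frequencies for each predictor give all $p$ criteria to accuracy $O(\tau)$, with probability at least $1/2$. Listing the $d$ largest estimates therefore secures each predictor whose criterion exceeds the $(d+1)$th largest by a sufficiently large multiple of $\tau$. Under the conditions of Theorem 1, SVS$_{\rm k}$ finds the active ones among these in time $C\tau^{-C}p\ln^3p$.

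**Example 3 (the design in Theorem 3).** Let $r=\lceil b\log_2p\rceil$, and draw labels $\xi_1,\dots,\xi_p$ independently and uniformly from $\mathbb F_2^r$. Write $\chi_\gamma(z)=(-1)^{\gamma\cdot z}$.

Each observation has a latent variable $Z$, uniform on $\mathbb F_2^r$. Given $Z$, draw independent signs $\sigma_\alpha$ with means $\chi_{\xi_\alpha}(Z)/2$. Let $X_\alpha$ be uniform on the upper or lower half of $[0,1)$ according to $\sigma_\alpha$. With $\mathrm{sg}=\pm1$ on the two halves, the link is
$$f(x_1,\dots,x_s,y)=1+\mathrm{sg}(y)\prod_{j\le s}\mathrm{sg}(x_j).$$
The conditional densities of the predictors are at least $1/2$, so (C1) and (C2) hold as stated in Theorem 3.

## 5. Discussion

Under (C1) and (C2), and for typical positions, one iterative procedure finds what any statistical query screen of comparable cost can secure. Knowledge of the link is worth at most factors polynomial in $1/\tau$ and $\ln p$. Knowledge of the design is worth at most a further factor $p$, and sometimes that much.

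The results have several limits. The comparison covers statistical query screens, and algorithms outside that model can be faster for special links. Our constants are doubly exponential in $s$ and the powers of $1/\tau$ are large, so the stated tuning is not meant for practice, and we report no simulations. For the same reason, the exponents need not match when $\tau$ is polynomially small in $p$. Finally, (C1) excludes a predictor that is asymptotically determined by the others, such as $X_4$ in Example (2.a) of [20].

## Appendix. Proofs

We write $\Gamma$ for a quantity bounded by $C\tau^{-C}$, which may change from line to line. In the union bounds used to choose $C_0$, it does not depend on $C_0$. Take $c=\eta_0/(2s^2N_0)$, so that
$$sd/p\le\eta_0/(2N_0),\qquad s^2/p\le\eta_0 .\tag{5}$$

Let $\bar f$ be the average of $f$ over dyadic cubes of side $1/m$. It is a density in $y$, it is at most $\Lambda$, and $|f-\bar f|\le\zeta$. Let $\mathcal H$ consist of all $\pm1$-valued functions that are constant on the cells of $(\mathbf X_U,Y)$ for some $U$ with $|U|\le2s$. Then $\ln|\mathcal H|\le\Gamma\ln p$.

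### A.1. Positions at which the iteration stalls

Fix the decoys, a proper subset $J$ of $[s]$, and the entries $(a_j)_{j\in J}$. Let $S=\{a_j:j\in J\}$. Let $\Omega$ be the set of positions with these entries, and $\mu$ the uniform law on $\Omega$.

For $A\in\Omega$, let $h_A$ be the projection of $f_A$ on $\mathcal K(S)$, and let $e_A=f_A-h_A$. Since $0\in\mathcal K(S)$, for every $h\in\mathcal K(S)$ we have
$$\|e_A\|^2\le\Lambda,\qquad\langle e_A,h\rangle\le\langle e_A,h_A\rangle,\qquad0\le\langle e_A,h_A\rangle\le\|f_A\|^2/4\le\Lambda/4 .\tag{6}$$

Let $A^{j\to\beta}$ be $A$ with its $j$th entry replaced by $\beta$. Call $A$ *stalled at $J$* if, for each $j\notin J$, at most a fraction $\lambda$ of the indices $\beta\in[p]$ satisfy
$$|\langle f_A-f_{A^{j\to\beta}},h_A\rangle|>2\theta .\tag{7}$$
Let $\mathcal B\subseteq\Omega$ be the set of such positions. We first show that their fits take only a bounded number of approximate values.

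**Lemma 1.** *There are at most $N_0$ disjoint sets $\mathcal B_l\subseteq\mathcal B$ and functions $\bar h_l$ such that $\mu(\mathcal B\setminus\bigcup_l\mathcal B_l)<\eta_0$ and $\|h_A-\bar h_l\|\le2s\sqrt\theta$ for $A\in\mathcal B_l$.*

*Proof.* Take any $\mathcal B'\subseteq\mathcal B$ with $\mu(\mathcal B')\ge\eta_0$, and draw $A,A'$ independently from $\mu$. Consider all positions obtained by taking each free entry from either $A$ or $A'$. One application of the Cauchy–Schwarz inequality for each free entry gives the standard box inequality: all these positions lie in $\mathcal B'$ with probability at least
$$\mu(\mathcal B')^{2^{s-|J|}}\ge\eta_0^{2^s}=2/N_0 .$$

Pass from $A$ to $A'$ by changing the free entries one at a time, in increasing order. Given either end of a step, the changed entry at the other end is uniform. So the probability that a given end is stalled and satisfies (7) toward the other end is at most $\lambda$. There are at most $2s$ ends to consider, and $2s\lambda=1/N_0$.

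With probability at least $1/N_0$, therefore, the path lies in $\mathcal B'$ and (7) fails at both ends of every step. By Proposition 1(ii), each step then moves the fit by at most $2\sqrt\theta$.

Hence for some $A'$, the set $\{A\in\mathcal B':\|h_A-h_{A'}\|\le2s\sqrt\theta\}$ has measure at least $1/N_0$. Starting from $\mathcal B'=\mathcal B$, remove such sets until the remaining measure is less than $\eta_0$. $\square$

Next we show that each residual correlates with very few models. Put $\delta=\eta_0\tau^2/(32q\Lambda N_0)$.

**Lemma 2.** *With probability at least $1-\eta_0$ over the decoys, for all $J$ and $A$,*
$$\mu\{A'\in\Omega:\langle e_A,f_{A'}\rangle>3\varepsilon\}\le\delta .\tag{8}$$

*Proof.* Let $k=\lceil\Lambda R^2/\varepsilon^2\rceil$, and let $\mathcal G$ consist of the functions $R(\phi_1+\dots+\phi_k)/k$ with $\phi_i\in\mathcal H$. This set does not depend on the decoys, and $\ln|\mathcal G|\le\Gamma\ln p$. Sampling $k$ terms from a convex combination gives mean squared error at most $R^2/k$ (Maurey's argument). So every member of $\mathcal K(S)$ is within $\varepsilon/\sqrt\Lambda$ of $\mathcal G$.

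For each $J$, $A$ and $g\in\mathcal G$, define
$$\Omega(g)=\{A'\in\Omega:\langle f_A-g,f_{A'}\rangle>2\varepsilon\}.$$
Let $T_t'$ be $T_t$ with its entries in $J$ overwritten by those of $A$. The $T_t'$ are independent with law $\mu$. If $\mu\{\Omega(g)\}>\delta$, they all miss $\Omega(g)$ with probability at most $e^{-\delta M}$. By (3) and a union bound, with probability at least $1-\eta_0$, every such set of measure greater than $\delta$ contains some $T_t'$.

Now $(R/\Lambda)\bar f_{T_t'}\in\mathcal K(S)$, so (6) gives
$$\langle e_A,f_{T_t'}\rangle\le\Lambda^2/(4R)+\zeta\sqrt\Lambda\le\varepsilon\qquad(t\le M).$$
Choose $g\in\mathcal G$ with $\|g-h_A\|\le\varepsilon/\sqrt\Lambda$. Then $\Omega(g)$ contains no $T_t'$, so its measure is at most $\delta$. It contains the set in (8). $\square$

**Lemma 3.** *Fix decoys satisfying (8), and fix $J$. The probability that $A$ is stalled at $J$ and that $a_j\in\mathcal S(A)$ for some $j\notin J$ is at most $3\eta_0$.*

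*Proof.* Condition on $(a_j)_{j\in J}$, and consider one set $\mathcal B_l$ from Lemma 1. For $A,A'\in\mathcal B_l$, we have $\|h_A-h_{A'}\|\le4s\sqrt\theta=\varepsilon/\sqrt\Lambda$. By (6),
$$\langle e_A,e_{A'}\rangle=\langle e_A,f_{A'}\rangle-\langle e_A,h_A\rangle+\langle e_A,h_A-h_{A'}\rangle\le\langle e_A,f_{A'}\rangle+\varepsilon .$$

We now use the second moment argument for statistical queries [3,17]. For $|\psi|\le1$, let $\mathcal E=\{A\in\mathcal B_l:\langle e_A,\psi\rangle>\tau/2\}$. By (8),
$$\frac{\tau^2}4\mu(\mathcal E)^2\le\Big\|\int_{\mathcal E}e_A\,d\mu(A)\Big\|^2\le4\varepsilon\,\mu(\mathcal E)^2+\Lambda\delta\,\mu(\mathcal E).$$
Since $4\varepsilon=\tau^2/8$, this gives
$$\mu(\mathcal E)\le8\Lambda\delta/\tau^2=\eta_0/(4qN_0).\tag{9}$$

Fix the screen's random seed and answer each query $\psi$ by $\langle\bar h_l,\psi\rangle$. The resulting queries and list do not depend on $A\in\mathcal B_l$. Because $\|h_A-\bar h_l\|\le\tau/2$, an answer is admissible at $A$ whenever $|\langle e_A,\psi\rangle|\le\tau/2$.

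Apply (9) to each query and its negative. The positions in $\mathcal B_l$ at which some answer is inadmissible have measure at most $\eta_0/(2N_0)$. By (5), the same bound holds for the positions having some $a_j$, $j\notin J$, on the list.

At a given $A$, the following rule is admissible: answer $\langle\bar h_l,\psi\rangle$ when that is allowed, and answer $\langle f_A,\psi\rangle$ otherwise. If some $a_j$ with $j\notin J$ is secured at $A\in\mathcal B_l$, then $A$ must lie in one of the two exceptional sets with probability at least $1/2$ over the seed. By Markov's inequality, such positions have measure at most $2\eta_0/N_0$.

Sum over $l$ and add the remainder from Lemma 1. $\square$

### A.2. Sampling errors

Regard all weights as defined in advance, whether or not they are computed. They depend only on the predictor data and on auxiliary randomness.

**Lemma 4.** *With probability at least $1-\eta_0$ over the predictor data, the weights (2) have imbalance at most $\zeta$ for all $\alpha\ne\beta$ and all $U$ with $|U|\le2s+1$.*

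*Proof.* If $\iota(X_\alpha)=\iota(X_\beta)$, then $g_k(\mathbf X)=g_k(\mathbf X^{\alpha\beta})$, which is a function of $\mathbf X_{-\alpha}$. Conditioning on $\mathbf X_{-\alpha}$ gives
$$\mathrm E\Delta(v^*,g)=\mathrm E\Big[\big\{\min(1,B\pi_{\alpha,\iota(X_\beta)})-1\big\}\sum_k\pi_{\alpha k}\,g_k(\mathbf X^{\alpha\beta})\Big].$$
Jensen's inequality and (C1) give $\sum_k\mathrm E(m\pi_{\alpha k})^{-\kappa}\le mK$. Hence
$$|\mathrm E\Delta(v^*,g)|\le\Pr\big(\min_k\pi_{\alpha k}<1/B\big)\le mK(m/B)^\kappa=\zeta/2 .$$
It suffices to consider $\pm1$-valued $g_k$. The logarithm of the number of choices of $(\alpha,\beta,U,g)$ is at most $\Gamma\ln p$, and the summands are bounded by $B+1$. Hoeffding's inequality and (3) finish the proof. $\square$

**Lemma 5.** *With probability at least $1-\eta_0$, the following holds for every $S\subseteq A$, every $\alpha$, every donor $\beta\ne\alpha$, and each of their weights $v$ that balances $A$. If $\hat h$ is the fit from Step 2 and $h_A$ is the projection of $f_A$ on $\mathcal K(S)$, then*
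$$|\hat u_{\alpha\beta}(\hat h;v)-u_{\alpha\beta}(h_A)|<\theta .$$

*Proof.* Condition on $A$. For $\phi,\phi'\in\mathcal H$, consider the sample means of
$$\phi(\mathbf X_i,Y_i),\qquad\int(\phi\phi')(\mathbf X_i,y)\,dy,\qquad\int\bar f_A(\mathbf X_i^{\alpha\beta},y)\phi(\mathbf X_i,y)\,dy,\qquad\sum_kv_{ik}\phi^{\alpha,k}(\mathbf X_i,Y_i).$$
For the fourth, condition also on the predictor data and the auxiliary randomness. All summands are bounded by $mB$, and the logarithm of the number of means is at most $\Gamma\ln p$. By Hoeffding's inequality and (3), all these means are within $\zeta$ of their expectations with probability at least $1-\eta_0$. We work on this event.

Let $\phi\in\mathcal H_t(S)$, and put $g_k(x)=\int\bar f_A(x,y)\phi^{\alpha,k}(x,y)\,dy$. These functions are bounded by 1 and constant on the cells of $\mathbf X_{A\cup T_t}$.

Balance, applied to constant functions, gives $n^{-1}\sum_{i,k}v_{ik}\le1+2\zeta\le2$. Since $|f-\bar f|\le\zeta$, the fourth sample mean is therefore within $3\zeta$ of $n^{-1}\sum_{i,k}v_{ik}g_k(\mathbf X_i)$. By balance, this last quantity is within $2\zeta$ of the third sample mean. The third sample mean is within $2\zeta$ of $\mathrm E\int f_A(\mathbf X^{\alpha\beta},y)\phi(\mathbf X,y)\,dy$.

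Adding the error of the first mean and using linearity, we obtain
$$|\hat u_{\alpha\beta}(h;v)-u_{\alpha\beta}(h)|\le8R\zeta\qquad\text{for all }h\in\mathcal K(S).$$

Let $Q(h)=\|h\|^2/2-\langle f_A,h\rangle$. On $\mathcal K(S)$ we have $|\hat Q-Q|\le3R^2\zeta/2$. After $k$ Frank–Wolfe steps, a convex quadratic is within $2D^2/(k+2)$ of its minimum, where $D$ is the diameter of the constraint set in the seminorm of the Hessian [12, Theorem 1]. Here $D\le2R$, so
$$\|\hat h-h_A\|^2\le2\{Q(\hat h)-Q(h_A)\}\le2(8R^2\zeta+3R^2\zeta)=22R^2\zeta .$$
Finally, $|u_{\alpha\beta}(h)|\le2\sqrt\Lambda\,\|h\|$. The total error is at most
$$8R\zeta+2R\sqrt{22\Lambda\zeta}\le18R\sqrt{\Lambda\zeta}=0.9\,\theta .\qquad\square$$

### A.3. Proof of Theorem 1

Given $A$ and the decoys, consider each $J$ at which $A$ is not stalled, and choose an index $j$ that violates the definition. The probability that no donor satisfies (7) for this $j$ is at most $e^{-\lambda N}\le2^{-s}\eta_0$.

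Exclude these events, the event that $A$ has repeated entries, and the exceptional events of Lemmas 2–5, using Lemma 3 for every $J$. By (5), the total probability excluded is at most $(5+3\cdot2^s)\eta_0$.

By Lemma 4, the weights (2) balance $A$. Lemma 5 and Proposition 1(i) then show, by induction over the passes, that $S\subseteq\mathcal D$ throughout.

Let $J=\{j:a_j\in\hat{\mathcal D}\}$. If $J=[s]$, both inclusions in (4) hold. Otherwise the last pass added nothing. By Lemma 5, no donor satisfies (7) for any $j\notin J$. Thus $A$ is stalled at $J$, and by Lemma 3 no $a_j$ with $j\notin J$ is secured. This proves (4).

There are at most $s$ passes. Step 2 costs at most $\Gamma Mn$, and Step 3 costs at most $\Gamma pn$. By (3), the total is at most $\Gamma(p+q)\ln^2p$. $\square$

### A.4. Proof of Theorem 2

Condition on the decoys, the donors, and predictor data satisfying Lemma 4. We combine the perceptron argument with random stopping, as in [11].

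Give weight arrays the norm $\|v\|_n^2=n^{-1}\sum_{i,k}v_{ik}^2$. Then $\|v^*\|_n^2\le B^2$, and the array $(g_k(\mathbf X_i))$ has squared norm at most $m$. At an update, its inner product with $v-v^*$ is $\Delta(v,g)-\Delta(v^*,g)>\zeta$. Truncation does not increase the distance to $v^*$. So each update lowers $\|v-v^*\|_n^2$ by at least $\zeta^2/m$, and a run of any length contains at most $G$ updates.

The probability that the weights after $t$ repetitions fail to balance a fresh uniform position equals the probability of an update at repetition $t+1$. The true position is independent of the weights. Averaging over $t$ therefore gives, for each pair $(\alpha,\beta)$,
$$\Pr(v^{(\ell)}\text{ does not balance }A)\le G/G_\ell .\tag{10}$$

The same bound holds conditionally on $a_j=\alpha$. Indeed, replacing $a_j$ by a fresh uniform index gives a uniform position $A'$ with $A\subseteq A'\cup\{\alpha\}$. Weights that balance $A'$ then balance $A$.

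Consequently, each of the following statements fails with probability at most $\eta_0$.

(a) All weights with $\alpha\in A$ balance $A$. This is because $sN\sum_\ell G/G_\ell\le\eta_0$.

(b) All weights of round $\ell^*$ balance $A$. This is because $pNG/G_{\ell^*}\le\eta_0$.

(c) The sum of $G_{\ell+1}$, over all pairs and rounds $\ell<\ell^*$ whose weights do not balance $A$, is at most $2pNG\ell^*/\eta_0$. This follows from (10) and Markov's inequality.

By (b) and Lemma 5, no inactive predictor is added. By (a) and Lemma 5, a pair $(a_j,\beta)$ satisfying (7) passes every round. The proof of Theorem 1 now applies, with total failure probability at most $(8+3\cdot2^s)\eta_0\le\eta$.

It remains to count repetitions. The first round uses at most $pNG_1\le\Gamma p$. The active predictors use at most $2sNG_{\ell^*}\le\Gamma p$. An inactive predictor reaches round $\ell+1$ only if its weights in round $\ell$ fail to balance $A$. By (c), these rounds use at most $\Gamma p\ln p$ repetitions.

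Each repetition costs at most $\Gamma Mn\le\Gamma q\ln^2p$. The fits and the evaluations of $\hat u$ also stay within the resulting bound $\Gamma pq\ln^3p$. $\square$

### A.5. Proof of Theorem 3

Use the design of Example 3. We may condition on the entries of $A$ being distinct. Write $\xi_U=\sum_{\alpha\in U}\xi_\alpha$ and $\sigma_U=\prod_{\alpha\in U}\sigma_\alpha$. Then $\mathrm{sg}(Y)=\sigma_A$.

*Part (i).* With probability tending to one over the labels, every $z\ne0$ has $\chi_{\xi_\alpha}(z)=-1$ for at least $p/4$ indices $\alpha$. This follows from Hoeffding's inequality and $2^r\le2p^b$. For such labels, a maximizer $\hat Z$ of $\sum_\alpha\sigma_\alpha\chi_{\xi_\alpha}(z)$ satisfies $\Pr(\hat Z\ne Z)\le2^re^{-p/32}\to0$.

Query $\mathrm{sg}(Y)\chi_\gamma(\hat Z)$ for every $\gamma\in\mathbb F_2^r$. Its mean is $2^{-s}\mathbf 1(\gamma=\xi_A)+o(1)$, so the answers identify $\xi_A$.

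Next query $\mathrm{sg}(Y)\sigma_\alpha\chi_{\xi_A+\xi_\alpha}(\hat Z)$ for every $\alpha$. Its mean is $2^{1-s}+o(1)$ for $\alpha\in A$ and $2^{-1-s}+o(1)$ otherwise. Tolerance $2^{-s-2}$ suffices in both steps, and the number of queries is $2^r+p\le3p^b$.

*Part (ii).* We add normal noise to the answers and compare transcripts, a device also used in [1]. Let the noise variance be $\varsigma^2=\tau^2/(4s\ln p)$.

Averaging a query within the halves of each coordinate gives $\psi_0(\sigma)+\mathrm{sg}(y)\psi_1(\sigma)$, with $|\psi_0|,|\psi_1|\le1$. Its true mean is $\mathrm E\psi_0+\mathrm E(\psi_1\sigma_A)$.

Draw $\Theta=(A,(\xi_\alpha)_{\alpha\notin A},\xi^*)$, where $\xi^*$ is an independent uniform element of $\mathbb F_2^r$. For $U\subseteq A$, let $c_U^i(z)$ be the value of $\mathrm E(\psi_i\sigma_U\mid Z=z)$ when the signs indexed by $A$ are replaced by independent fair signs. It depends only on $\psi$ and $\Theta$.

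Consider three experiments, with the following answers before noise is added.

- *Experiment 0.* The answer is $\mathrm E_Z(c^0_\emptyset+2^{-s}c^1_\emptyset\chi_{\xi^*})$.

- *Experiment 1.* The labels in $A$ are uniform subject to $\xi_A=\xi^*$. The answer is the true mean,
$$\sum_{U\subseteq A}\mathrm E_Z\{(2^{-|U|}c_U^0+2^{|U|-s}c_U^1\chi_{\xi^*})\chi_{\xi_U}\}.$$
The labels and $A$ have their original joint law.

- *Experiment 2.* The labels in $A$ are uniform without constraint. The answer is
$$\mathrm E\psi_0+2^{-s}\mathrm E\{\psi_1\chi_{\xi^*}(Z)\}=\sum_{U\subseteq A}2^{-|U|}\mathrm E_Z\{(c_U^0+2^{-s}c_U^1\chi_{\xi^*})\chi_{\xi_U}\}.$$
The left side shows that the transcript and the labels are jointly independent of $A$.

Both expansions follow from the density $\prod_{\alpha\in A}\{1+\sigma_\alpha\chi_{\xi_\alpha}(z)/2\}$ with respect to fair signs. In each, the term $U=\emptyset$ is the answer of Experiment 0.

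For $\emptyset\ne U\ne A$, the sum $\xi_U$ is uniform given $\Theta$ in both Experiments 1 and 2. By Parseval's identity, for fixed $\psi$ and $\Theta$, the mean squared difference from the answer of Experiment 0 is at most $Cw(\psi)$, where
$$w(\psi)=\sum_{i=0,1}\Big\{\mathrm E_Z(c_A^i)^2+2^{-r}\sum_{\emptyset\ne U\subsetneq A}\mathrm E_Z(c_U^i)^2\Big\}.$$

We next average $w(\psi)$ over $A$, for fixed $\psi$ and fixed labels. Let $D_V(z)$ be the mixed partial derivative, in the coordinates $V$, of the multilinear extension of $\psi_i$ at the point $(\chi_{\xi_\alpha}(z)/2)_{\alpha\le p}$. Parseval's identity for the product law given $Z=z$, and Taylor's formula, give
$$\sum_{V\subseteq[p]}(3/4)^{|V|}D_V(z)^2\le1,\qquad|c_U^i(z)|\le\sum_{U\subseteq V\subseteq A}|D_V(z)| .$$
Since $\Pr(V\subseteq A)\le(s/p)^{|V|}$ and $b\le s-1$, the average of $w(\psi)$ is at most $C(p^{-s}+2^{-r}p^{-1})\le Cp^{-1-b}$.

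By assumption, we can choose $w_0$ with $qp^{-1-b}=o(w_0)$ and $w_0=o(\varsigma^2)$. In each experiment, abort the screen just before a query that would raise the accumulated value of $w$ above $w_0$. This rule depends only on $\Theta$ and the transcript.

In Experiment 2, the queries and the list are independent of $A$. By Markov's inequality and $d=o(p)$, with probability tending to one the run is not aborted and its list misses $A$.

In Experiment 0, the queries do not depend on the labels in $A$. For fixed values of those labels, the chain rule expresses the Kullback–Leibler divergence of Experiment 0 from Experiment 1 or 2 as a sum of squared differences of answers, divided by $2\varsigma^2$ and averaged under Experiment 0. Now average over the labels and use convexity. The divergence between the laws of $\Theta$ and the stopped transcript is at most $Cw_0/\varsigma^2\to0$.

By Pinsker's inequality, the three laws merge in total variation. Hence in Experiment 1 also, the run is not aborted and its list misses $A$, with probability tending to one.

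Finally, $q\le p^s$ for large $p$, so some noise term exceeds $\tau$ in absolute value with probability at most $2qp^{-2s}\to0$. Truncating the noise at $\pm\tau$ therefore gives an admissible answering rule under which the list meets $A$ with probability $o(1)$. Whenever an active predictor is secured, the list meets $A$ with conditional probability at least $1/2$. This proves (ii). $\square$
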